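# The Length of the Budget Path in Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When all $p$ predictors cost the same, raising the budget of a cost-constrained regression produces at most $p+1$ models. With unequal costs it can produce all $2^p$. We ask how many it produces on noisy data. For every full-rank design, cost vector and mean response, we show that the expected number under Gaussian errors is $O\{p(p+\lambda)\sum_j\sqrt{V_j}\}$, where $\lambda$ is the noncentrality parameter and the $V_j$ are the variance inflation factors. When these factors are bounded, the resulting order $p^2(p+\lambda)$ is sharp. The square root cannot be replaced by a smaller power. In high dimensions, under a restricted collinearity condition, the expected number is polynomial in $\lambda$ and in the logarithm of the number of affordable models. When variables are sold in groups of two or more, the bound improves by a factor of $p$.

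**KEYWORDS:** Budget constraint; Pareto optimality; Smoothed analysis; Solution path; Variance inflation factor

## 1. Introduction

A predictive model is often built before its budget is settled. In their diabetes study, for example, Yu, Fu, and Liu (2022) fit cost-constrained models over budgets from 0 to 200 dollars, showing what accuracy each level of spending buys. We call the sequence of optimal models the *budget path*. Its length determines whether the whole trade-off can be listed and validated.

Best subset selection has one optimal model of each size, so the length of its path is not in question. Unequal costs change this. A small increase in the budget can make it worthwhile to sell several variables and buy others, and one variable can leave and return exponentially often.

The closest earlier work concerns linear objectives. Suppose that $p$ knapsack items have independent profits in a fixed bounded interval, with densities at most $\phi$. Beier and Vöcking (2004) proved that the expected number of Pareto-optimal fillings is $O(p^4\phi)$ and can be of order $p^2$. Beier et al. (2023) improved the upper bound to $O(p^2\phi)$. Brunsch and Röglin (2015) treated several objectives, and also polynomial objectives in which every monomial has its own independent random weight. In regression, Mairal and Yu (2012) constructed exponentially long LASSO paths. Li and Singer (2018) showed that, for $n\ge p$, a random perturbation of the design makes the LASSO path polynomial.

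These results do not cover the budget path. With correlated predictors, the fit is a polynomial in the inclusion indicators with up to $2^p$ terms, whose weights all depend on the same $p$ random variables. Even with orthogonal predictors, the profits have unbounded densities and the quadratic bound turns out to be false.

In this article, we show that the errors already present in the regression model keep the path short. Neither the design nor the costs need to be perturbed. The proof bounds the total size of the coefficients discarded along the path, and then shows by a self-bounding argument that few of them are small.

Section 2 defines the path. Section 3 gives matching lower and upper bounds, Section 4 treats high-dimensional designs and groups, and Section 5 concludes. The proofs are collected in the supplementary materials that follow.

## 2. The Budget Path

Write $[p]=\{1,\dots,p\}$ and let $X_j$ be the $j$th column of the $n\times p$ design $\mathbf X$. For a model $T\subseteq[p]$, let $P_T$ be the projection onto the span of its columns. Its least-squares coefficients are $b^T_j$, $j\in T$, and its explained sum of squares is $f_T=\|P_TY\|^2$. The costs $c_j$ are positive, and $c(T)=\sum_{j\in T}c_j$. The letter $K$ denotes positive absolute constants.

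### 2.1. The Path Length Problem

Suppose that $\mathbf X$ is fixed and
$$Y=\mu+\xi,\qquad \xi\sim N(0,\sigma^2\mathbf I_n),\qquad \lambda=\|P_{[p]}\mu\|^2/\sigma^2 .$$
The mean $\mu$ is arbitrary, and the linear model is the case $\mu=\mathbf X\beta^0$. Yu, Fu, and Liu (2022) studied the problem
$$\min_\beta\|Y-\mathbf X\beta\|^2\quad\text{subject to}\quad\sum_{j:\beta_j\ne0}c_j\le C.\tag{1}$$
A model $T$ is *on the budget path* if $f_T>f_S$ for every $S\neq T$ with $c(S)\le c(T)$. Let $N$ be the number of such models, and $N(\bar C)$ the number that cost at most $\bar C$.

Models with different spans tie with probability zero. Under the assumptions below, $N$ and $N(\bar C)$ are therefore almost surely the numbers of distinct solutions of (1) as $C$ ranges over $[0,\infty)$ and $[0,\bar C]$.

### 2.2. The Path Without Noise

*Toy example.* Let the columns be orthonormal, let $c_j=2^{j-1}$, and let $\langle X_j,\mu\rangle^2=ac_j$ for some $a>0$. If $Y=\mu$, then $f_T=a\,c(T)$, so all $2^p$ models are on the path. Any polynomial bound must therefore rely on the noise.

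## 3. Motivation and Methodology

### 3.1. Orthogonal Design Case

For orthonormal columns, (1) is a knapsack problem with profits $\langle X_j,Y\rangle^2$ (Yu, Fu, and Liu 2022, Theorem 1). If $\mu=0$ and $\sigma=1$, the profits sum to about $p$ and the smallest is of order $p^{-2}$. This leaves room for about $p^3$ steps, and suitable costs produce that many.

**Theorem 1.** *Let the columns be orthonormal and $c_j=2^{j-1}$. If $\mu=0$, then $\mathrm EN\ge p^3/2500$. More generally, for every $0\le\lambda_0\le2^{p/2}$ there is a mean $\mu=\mathbf X\beta^0$ with $\lambda\le\lambda_0$ and*
$$\mathrm EN\ge p^2(p+\lambda_0)/K .$$

### 3.2. General Case

Let $V_j=\|X_j\|^2/\|(\mathbf I-P_{[p]\setminus j})X_j\|^2$ be the usual variance inflation factor. Our main result is the following.

**Theorem 2.** *If $\mathbf X$ has full column rank, then for all costs and all $\mu$,*
$$\mathrm EN\le2(p+1)+\frac4\pi\,p\,(p+\lambda)\sum_{j=1}^p\sqrt{V_j}.$$

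Thus $p^2(p+\lambda)$ is the exact worst-case order over designs with bounded variance inflation, throughout the range $\lambda\le 2^{p/2}$. Some dependence on collinearity is unavoidable.

**Proposition 1.** *For every $k\ge1$ there is an instance with $n=p=2k$, $\lambda\le4000k^5$, $\max_jV_j\le17k4^k$ and $\mathrm EN\ge2^{k-1}$. Hence no bound of the form $\mathrm{poly}(p,\lambda)\max_jV_j^\gamma$ holds with $\gamma<1/2$.*

We now describe the method. Rescaling does not change the path, so in all lemmas and proofs we take $\sigma=1$ and, for fixed designs, $\|X_j\|=1$.

Order the models by cost, breaking ties in a fixed way, and denote this order by $\prec$. Given a family $\mathcal F$ of models, call $T\in\mathcal F$ a *record* of $\mathcal F$ if $f_T>f_S$ for all $S\in\mathcal F$ with $S\prec T$. List the records as $T_1\prec\dots\prec T_R$, where $R=R(\mathcal F)$. A model on the path is a record of every family containing it. We say that $j$ *exits* at $T_r$ if $r<R$ and $j\in T_r\setminus T_{r+1}$.

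**Lemma 1.** *If $\mathbf X$ has full column rank, then for every $\mathcal F$ and $j$,*
$$\mathrm E\sum_{r:\ j\text{ exits at }T_r}|b_j^{T_r}|\le(p+\lambda)\sqrt{V_j/(2\pi)} .$$

The proof moves $Y$ in a direction that is invisible to all models omitting $j$. It borrows from Beier et al. (2023) the device of fixing a level and examining the first solution without $j$ that exceeds it.

Lemma 1 gives little control over exits with tiny coefficients. For those, we move $Y$ along $X_j$, which preserves the residuals of all models containing $j$. Put $\mathcal F_j=\{T\in\mathcal F:j\in T\}$.

**Lemma 2.** *Let $T\ni j$ have linearly independent columns, and let $E$ be a Borel set invariant under translation along $X_j$. Then, for $\eta>0$,*
$$\mathrm P(Y\in E,\ |b_j^T|<\eta)\le\eta\sqrt{2/\pi}\;\mathrm P(Y\in E).$$
*In particular, for full-rank $\mathbf X$, the expected number of records $T\ni j$ of $\mathcal F$ with $|b_j^T|<\eta$ is at most $\eta\sqrt{2/\pi}\;\mathrm ER(\mathcal F_j)$.*

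The last bound is a small multiple of a record count for another family. Maximizing over all families therefore closes the argument.

Theorem 2 also has computational consequences. For integer costs, start at $C=c([p])$, solve (1), set $C$ to one less than the cost of the solution, and repeat until the model is empty. This lists the path with $N$ exact solves, however large the costs are, although each solve remains NP-hard. For orthonormal columns, the algorithm of Nemhauser and Ullmann (1969) builds the paths for the first $1,2,\dots,p$ variables in time proportional to their total length. Given $\mathbf X^TY$, it therefore solves (1) for all budgets and arbitrary real costs in $O\{p^3(p+\lambda)\}$ expected arithmetic operations.

## 4. Extensions

### 4.1. High-Dimensional Designs

When $p>n$, we follow the path up to a largest budget $\bar C$. Number the variables so that $c_1\le\dots\le c_p$, assume $c_1\le\bar C$, and define
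$$\mathcal F=\{T:c(T)\le\bar C\},\qquad H=\lceil\log|\mathcal F|\rceil,\qquad k=\max_{T\in\mathcal F}|T|,\qquad m=\min(p,k+H).$$
We need to control collinearity only within two affordable models together with the $m$ cheapest variables. Assume that the columns are nonzero and that, for all $S,T\in\mathcal F$,
$$\|(\mathbf I-P_{U\setminus j})X_j\|^2\ge\|X_j\|^2/V\qquad\text{for every }j\in U=S\cup T\cup[m].\tag{2}$$

**Theorem 3.** *Under condition (2),*
$$\mathrm EN(\bar C)\le K\,V(V+H^2)\,H^{1/2}(H+\lambda)^{3/2}.$$

Since $H\le\lceil k\log(ep/k)\rceil$, this bound depends on $p$ only through $\log p$, whereas the number of affordable models can be as large as $\binom pk$. For Gaussian predictors, condition (2) holds with high probability at the usual sample size for sparse regression.

**Corollary 1.** *Let the rows of $\mathbf X$ be iid $N(0,\mathbf\Sigma)$ and independent of $\xi$, with $\mathbf\Sigma$ positive definite. Let $\mu=\mathbf X\beta^0$ and $\nu=\max_j\mathbf\Sigma_{jj}(\mathbf\Sigma^{-1})_{jj}$. If $n\ge KH$, then*
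$$\mathrm EN(\bar C)\le K\,\nu(\nu+H^2)H^{1/2}\bigl(H+n\,\beta^{0T}\mathbf\Sigma\beta^0/\sigma^2\bigr)^{3/2}.$$

### 4.2. Groups of Variables

A blood test may return several biomarkers for one price. Following Yu, Fu, and Liu (2022), partition $[p]$ into groups $\mathcal A_1,\dots,\mathcal A_G$, each with its own cost, and let the models be the unions of groups.

Let $\mathcal U_g$ be the range of $P_{[p]}-P_{[p]\setminus\mathcal A_g}$, and define
$$V_g^{-1}=\min\{\|P_{\mathcal A_g}u\|^2:u\in\mathcal U_g,\ \|u\|=1\}.$$
This is one minus the largest squared canonical correlation between the group and the other variables. For a singleton, $V_g$ is the variance inflation factor.

**Theorem 4.** *If $\mathbf X$ has full column rank and $G_1$ of the groups are singletons, then*
$$\mathrm EN\le2(G+1)+(p+\lambda)\Bigl\{\sum_{|\mathcal A_g|\ge2}V_g+\frac{4G_1}{\pi}\sum_{|\mathcal A_g|=1}\sqrt{V_g}\Bigr\}.$$

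With bounded $V_g$ and no singletons, the bound is $O\{G(p+\lambda)\}$. The cubic growth in Theorem 1 is thus a feature of variables sold one at a time. Selling them in pairs already makes the growth at most quadratic.

## 5. Conclusion

Noise in the response makes the budget path polynomially long in expectation, with sharp order $p^2(p+\lambda)$ under bounded variance inflation. We have not shown that the factors $p^2$ and $\sqrt{V_j}$ are needed simultaneously, and we do not claim that the exponents in Theorem 3 are optimal. Our results concern exact solutions of (1). They do not count the stationary points that an iterative method may return.

## Supplementary Materials

### S.1. Proof of Theorem 1

Costs that are powers of two also appear in the lower bound of Beier and Vöcking (2004). The doubling in Step 3 follows the copying idea of Brunsch et al. (2014).

*Step 1: a recursion.* All models have distinct costs, so the path consists of the records. The subsets of $[j]$ are the $2^j$ cheapest models. Put $w_j=\langle X_j,Y\rangle^2$, $s_j=w_1+\dots+w_j$, and
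$$\mathcal D_j=\{s_j-f_T:\ T\subseteq[j]\text{ is a record}\},\qquad N_j=|\mathcal D_j|,\qquad Z_j(x)=|\mathcal D_j\cap[0,x)|.$$
For $T\subseteq[j-1]$, the model $T\cup j$ is a record exactly when $T$ is a record and $f_T+w_j>s_{j-1}$. Hence $\mathcal D_0=\{0\}$ and
$$\mathcal D_j=(\mathcal D_{j-1}\cap[0,w_j))\cup(w_j+\mathcal D_{j-1}).$$
It follows that
$$N_j=N_{j-1}+Z_{j-1}(w_j),\qquad\text{with }N_j=2N_{j-1}\text{ if }w_j>s_{j-1}.\tag{3}$$
Also, $Z_j(x)$ equals $Z_{j-1}(x)$ if $x\le w_j$, and equals $Z_{j-1}(w_j)+Z_{j-1}(x-w_j)$ otherwise.

Thus $Z_j(1)$ counts the pieces in the following process. Start with a stick of length one. For $w=w_j,w_{j-1},\dots,w_1$ in turn, split every piece of length $\ell>w$ into pieces of lengths $w$ and $\ell-w$.

*Step 2: no signal.* Suppose that $w_1,\dots,w_q$ are iid $\chi^2_1$. Their density is at least $(2\pi ew)^{-1/2}$ on $(0,1]$. In one round, a piece of length $\ell$ lowers the sum of squared lengths, on average, by at least
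$$\int_0^\ell\frac{2w(\ell-w)}{\sqrt{2\pi ew}}\,dw=\frac{8\ell^{5/2}}{15\sqrt{2\pi e}}\ge\frac{\ell^{5/2}}8 .$$
Let $Q_i$ be the expected sum of squared lengths after $i$ rounds. The lengths sum to one, so Jensen's inequality gives $Q_{i+1}\le Q_i-Q_i^{3/2}/8$. Hence $Q_{i+1}^{-1/2}\ge Q_i^{-1/2}+1/16$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathrm EZ_j(1)\ge1/Q_j\ge(j+1)^2/256 .$$
Since $w_j$ is independent of $Z_{j-1}$, (3) yields
$$\mathrm EN_q\ge \mathrm P(\chi_1^2\ge1)\sum_{j=1}^q\frac{j^2}{256}\ge\frac{q^3}{2500}.\tag{4}$$
Taking $q=p$ proves the first claim.

*Step 3: adding signal.* Put $q=\lceil p/2\rceil$ and $A=2^{18}q$. If $\lambda_0<8A$, the choice $\mu=0$ suffices. Otherwise let $L$ be the largest integer with $A2^{L+2}\le\lambda_0$. Then $1\le L\le p-q$. Choose
$$\langle X_{q+i},\mu\rangle^2=a_i=A\{2^{i+1}-(3/2)^i\},\qquad1\le i\le L,$$
and set the other coordinates of $\mu$ to zero. Then $\lambda\le\lambda_0$ and $a_i-\sum_{h<i}a_h=A+A(3/2)^i$.

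Since $\mathrm E|w_{q+h}-a_h|\le3\sqrt{a_h}$, the sum $\Delta_i=\sum_{h\le i}|w_{q+h}-a_h|$ has mean at most $15\sqrt A\,2^{i/2}$. By Markov's inequality, the event $\mathcal E$ that $\Delta_i<A(3/2)^i$ for all $i$ fails with probability at most
$$15A^{-1/2}\sum_{i\ge1}(2\sqrt2/3)^i\le255A^{-1/2}<1/2 .$$
On $\mathcal E\cap\{s_q\le8q\}$ we have $w_{q+i}>s_{q+i-1}$ for every $i\le L$. So $N\ge2^LN_q$ by (3).

Next, $N_q\le2^q$ and $\mathrm P(s_q>8q)\le2^{q/2}e^{-2q}$. Therefore $\mathrm E[N_q;s_q>8q]\le1/2\le\mathrm EN_q/2$. As $\mathcal E$ is independent of $w_1,\dots,w_q$, we obtain $\mathrm EN\ge2^L\,\mathrm EN_q/4$. The result follows from (4), $2^L>\lambda_0/(8A)$ and $\lambda_0\ge p$. ∎

### S.2. Proof of Lemma 1

Let $u$ be the unit vector along $(\mathbf I-P_{[p]\setminus j})X_j$, so that $\langle u,X_j\rangle=V_j^{-1/2}$. Write $Y=y+tu$ with $y\perp u$, and condition on $y$. The density of $t$ is at most $(2\pi)^{-1/2}$.

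If $j\notin S$, then $f_S$ does not depend on $t$ and is at most $M=\|P_{[p]\setminus j}\,y\|^2$. If $j\in S$, then $f_S$ is a strictly convex quadratic in $t$, with
$$f_S'(t)=2\langle u,P_SY\rangle=2V_j^{-1/2}\,b_j^S .$$
Let $I_S$ be the set of $t$ for which $S$ is a record and $j$ exits at $S$. Changing variables on the two monotone branches of $f_S$ gives
$$\sum_S\int_{I_S}|b_j^S|\,dt=\frac{\sqrt{V_j}}2\int_0^\infty\#\{(S,t):t\in I_S,\ f_S(t)=v\}\,dv.\tag{5}$$

Fix $v$, and suppose that $(S,t)$ is counted at level $v$. The record after $S$ is the first member of $\mathcal F$ whose value exceeds $v$, and it omits $j$. It must therefore be
$$W_v=\text{the first }W\in\mathcal F\text{ with }j\notin W\text{ and }f_W>v .$$
This model does not depend on $t$, and it exists only if $v<M$. Every member of $\mathcal F$ preceding it has value at most $v$ at $t$, and $S$ attains $v$. Thus
$$h_v(t)=v,\qquad\text{where }h_v=\max\{f_T:T\in\mathcal F_j,\ T\prec W_v\}.\tag{6}$$

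The function $h_v$ is strictly convex, so (6) has at most two solutions $t$. For each of them, at most one record has value $v$. Hence (5) is at most $\sqrt{V_j}\,M$. Multiply by the density bound and use $\mathrm EM\le p+\lambda$. ∎

### S.3. Proof of Lemma 2

Write $Y=y+tX_j$ with $y\perp X_j$. Membership in $E$ is determined by $y$, while $b_j^T(Y)=b_j^T(y)+t$. The variable $t$ is normal with unit variance and independent of $y$. This proves the first claim.

A record of $\mathcal F$ that contains $j$ is also a record of $\mathcal F_j$. Being a record of $\mathcal F_j$ is invariant under translation along $X_j$, because no residual in $\mathcal F_j$ changes. Apply the first claim to this event and sum over $T\in\mathcal F_j$. ∎

### S.4. Proof of Theorem 2

Let $R^*\le2^p$ be the maximum of $\mathrm ER(\mathcal F)$ over all families, and let $\mathcal F$ attain it. Let $D=\sum_{r<R}|T_r\setminus T_{r+1}|$ be the total number of exits. Since $f_{T_{r+1}}>f_{T_r}$, each step adds at least one variable. Therefore
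$$R-1\le\sum_{r<R}|T_{r+1}\setminus T_r|=|T_R|-|T_1|+D\le p+D.\tag{7}$$
Count the exits with $|b_j^{T_r}|\ge\eta$ by Lemma 1, and the remaining exits by Lemma 2. This gives
$$R^*\le p+1+\frac{p+\lambda}{\eta\sqrt{2\pi}}\sum_j\sqrt{V_j}+p\eta\sqrt{2/\pi}\,R^* .$$
Take $\eta=\sqrt{\pi/2}/(2p)$, so that the last term is $R^*/2$. Rearranging and using $\mathrm EN\le R^*$ proves the theorem. ∎

### S.5. Proof of Proposition 1

Let $e_i,e_i'$, $i\le k$, be an orthonormal basis of $\mathbb R^{2k}$. Put $M=60k^2$, $M'=20k^{3/2}$ and $\rho=2+2/k$. Choose $\theta_i\in(0,\pi/4)$ with
$$\sin2\theta_i=\delta_i=(M'/M)\rho^{i-k}.$$
The columns are $X_i^\pm=\cos\theta_i\,e_i\pm\sin\theta_i\,e_i'$. The column $X_i^-$ costs $1$, and $X_i^+$ costs $1+2^{i-k-1}$. Let $\mu=\sum_i(Me_i+M'e_i')$. Then $\lambda\le4000k^5$, and the variance inflation factors are $\delta_i^{-2}\le9k\rho^{2k-2}\le17k4^k$.

Let $a_i,a_i'$ be the coordinates of $Y$. By Chebyshev's inequality, with probability at least $1/2$ all of them lie within $2\sqrt k$ of their means. Their relative errors are then at most $1/(10k)$. We work on this event.

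Call a model a *transversal* if it has exactly one column from each pair. Its cost is below $k+1$, and its residual sum of squares is at most
$$\sum_i(a_i\sin\theta_i+a_i')^2\le4.84\,kM'^2 .$$
Any other model of cost below $k+1$ misses a pair entirely, so its residual sum of squares is at least $(0.9M)^2=7.29\,kM'^2$. Every transversal beats it.

Within a transversal, replacing $X_i^-$ by $X_i^+$ raises $f$ by $2\delta_ia_ia_i'$. We have $\sum_{h<i}\delta_h<\delta_i/(1+2/k)$, and any two of the products $a_ha_h'$ have ratio at most $1+1/(2k)$. So the $i$th gain exceeds the sum of all earlier gains. The transversals are therefore ordered in the same way by fit and by cost, and all $2^k$ of them are on the path. ∎

### S.6. Proof of Theorem 3

The family $\mathcal F$ is closed under taking subsets, so $2^k\le|\mathcal F|\le e^H$ and $m\le2.5H$. Set
$$\eta=\min\Bigl(\frac1{2m},\frac1{8\sqrt V}\Bigr),\qquad\rho=\sqrt\lambda+\sqrt{6H},\qquad\tau=\frac1{\rho\sqrt{6H}}\le\frac16,\qquad\gamma=\frac{\tau\eta^2}V .$$
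For $J\subseteq[m]$, let $\mathcal F_J=\{T\in\mathcal F:J\subseteq T\}$.

*Step 1: records without small coefficients.* We claim that the expected number of records $T$ of $\mathcal F_J$ with $|b_j^T|\ge\eta$ for all $j\in T\setminus J$ is at most
$$\Gamma=4+6\rho^2/\gamma .$$

Let $E_T$ be the set of responses $y$ for which $T$ is such a record and $\|P_T(y-\mu)\|^2\le6H$. The last condition fails with probability at most $2^{k/2}e^{-3H/2}\le e^{-H}$. Imposing it therefore lowers the expected count by at most one. On $E_T$ we have $\|P_Ty\|\le\rho$.

Define $\Phi_T(y)=y+\tau P_Ty$. Fix $y\in E_T$ and $S\in\mathcal F_J$ with $S\prec T$. For $z$ in the span of $S$, put $r=y-P_Ty$ and $d=P_Ty-z$. Since $f_T>f_S$, there is some $j\in T\setminus S$, and this $j$ lies outside $J$. Condition (2) then gives $\|d\|^2\ge\eta^2/V$. Also $\|r+d\|=\|y-z\|\ge\|r\|$. Hence
$$\|\Phi_T(y)-(1+\tau)z\|^2-\|r\|^2=(1+\tau)(\|r+d\|^2-\|r\|^2)+\tau(1+\tau)\|d\|^2\ge\gamma .$$

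At the response $\Phi_T(y)$, the residual of $T$ is still $r$. So at that response $f_T$ exceeds the value of every predecessor in $\mathcal F_J$ by at least $\gamma$, and $f_T\le(1+\tau)^2\rho^2\le2\rho^2$. Consequently, no point lies in more than $1+2\rho^2/\gamma$ of the sets $\Phi_T(E_T)$.

The map $\Phi_T$ is linear with determinant at least one, and on $E_T$,
$$\|\Phi_T(y)-\mu\|^2-\|y-\mu\|^2\le2\tau\rho\sqrt{6H}+\tau^2\rho^2\le13/6 .$$
A change of variables gives $\mathrm P(Y\in E_T)\le e^{13/12}\,\mathrm P\{Y\in\Phi_T(E_T)\}$. Since $e^{13/12}<3$, summing over $T$ proves the claim.

*Step 2: small coefficients of cheap variables.* Call $T$ *firm* if $|b_j^T|\ge\eta$ for all $j\in T$ with $j>m$. Let $R_J$ be the expected number of firm records of $\mathcal F_J$.

A firm record not counted in Step 1 has $|b_j^T|<\eta$ for some $j\in T\cap[m]$ outside $J$. It is then a firm record of $\mathcal F_{J\cup j}$. This last event is invariant under translation along $X_j$, which changes no coefficient of $T$ except the $j$th. Lemma 2 gives
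$$R_J\le\Gamma+m\eta\max_{J'}R_{J'} .$$
Since $m\eta\le1/2$, we conclude that $R_\emptyset\le2\Gamma$.

*Step 3: models on the path are firm.* This is automatic if $m=p$, so let $m=k+H$. For each $A\in\mathcal F$, choose $H$ indices $i\in[m]\setminus A$. Let $z_i$ be the coordinate of $Y$ along the unit vector in the direction of $(\mathbf I-P_A)X_i$. Then $f_{A\cup i}=f_A+z_i^2$.

By (2), each $z_i$ has conditional variance at least $1/V$ given the others. Thus
$$\mathrm P\bigl(\max_i|z_i|<\eta\bigr)\le\bigl(\eta\sqrt{2V/\pi}\bigr)^H\le e^{-2H}.$$
Outside an event of probability $e^{-H}$, every $A\in\mathcal F$ therefore has some $i\le m$ with $f_{A\cup i}\ge f_A+\eta^2$. The exceptional event contributes at most one to $\mathrm EN(\bar C)$.

Outside that event, let $T\in\mathcal F$ be on the path, let $j\in T$ with $j>m$, and take $A=T\setminus j$. Since $c(A\cup i)\le c(T)$,
$$(b_j^T)^2\ge(b_j^T)^2\|(\mathbf I-P_A)X_j\|^2=f_T-f_A\ge f_{A\cup i}-f_A\ge\eta^2 .$$
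So $T$ is a firm record of $\mathcal F$. We have shown that $\mathrm EN(\bar C)\le1+2\Gamma$. Substituting $\eta^{-2}\le64(H^2+V)$ finishes the proof. ∎

### S.7. Proof of Corollary 1

Each set $U$ in (2) has at most $3k+H\le6H$ elements. For $j\in U$,
$$\|X_j\|^2\sim\mathbf\Sigma_{jj}\chi_n^2,\qquad\|(\mathbf I-P_{U\setminus j})X_j\|^2\sim s^2\chi^2_{n-|U|+1},$$
where $s^2=\mathrm{Var}(x_j\mid x_{U\setminus j})\ge\mathbf\Sigma_{jj}/\nu$. Also $\|\mathbf X\beta^0\|^2\sim(\beta^{0T}\mathbf\Sigma\beta^0)\chi_n^2$.

For $n\ge24H$, the events $\chi_n^2>2n$ and $\chi^2_{n-|U|+1}<n/2$ have probabilities exponentially small in $n$. There are at most $6He^{2H}$ triples $(S,T,j)$. If $n\ge KH$ with $K$ large enough, then with probability at least $1-e^{-H}$ condition (2) holds with $V=4\nu$, and $\lambda\le2n\beta^{0T}\mathbf\Sigma\beta^0/\sigma^2$. On this event, apply Theorem 3 conditionally on $\mathbf X$. Its complement contributes at most one. ∎

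### S.8. Proof of Theorem 4

Define records and exits in terms of groups. Then (7) becomes $R\le1+G+D$, and Lemmas 1 and 2 apply to the singletons. We show that, in any family, a group $g$ of size at least two has at most $V_g(p+\lambda)/2$ exits in expectation.

Choose a two-dimensional subspace of $\mathcal U_g$. Write $Y=y+t$, with $t$ in this plane and $y$ orthogonal to it, and condition on $y$. The density of $t$ is at most $1/(2\pi)$. Models omitting $g$ have constant values, at most $M=\|P_{[p]\setminus\mathcal A_g}y\|^2$. For models containing $g$, the function $f_S(t)-\|t\|^2/V_g$ is convex.

Define $I_S$ and $h_v$ as in S.2, with $g$ in place of $j$. The argument for (6) shows that, for fixed $v$, the sets $I_S\cap\{f_S=v\}$ are disjoint subsets of $\{h_v=v\}$, and are empty if $v\ge M$. By the coarea formula, the conditional expected number of exits is at most
$$\frac1{2\pi}\sum_S\mathrm{area}(I_S)=\frac1{2\pi}\int_0^M\sum_S\int_{I_S\cap\{f_S=v\}}\frac{d\ell}{\|\nabla f_S\|}\,dv,\tag{8}$$
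where $\ell$ denotes arc length.

Fix $v$, and let $t_0$ minimize $h_v$. At a point $t\in I_S\cap\{f_S=v\}$, the vector $\nabla f_S(t)$ is a subgradient of $h_v$. Strong convexity gives
$$\langle\nabla f_S(t),t-t_0\rangle\ge2\|t-t_0\|^2/V_g .$$
At such a point $t\ne t_0$, the polar angle $\theta$ about $t_0$ therefore changes along the ellipse $\{f_S=v\}$ at rate
$$\Bigl|\frac{d\theta}{d\ell}\Bigr|=\frac{\langle\nabla f_S,t-t_0\rangle}{\|\nabla f_S\|\,\|t-t_0\|^2}\ge\frac2{V_g\|\nabla f_S\|}.$$
Each ray from $t_0$ meets $\{h_v=v\}$ at most once, so these sets subtend a total angle of at most $2\pi$. The sum over $S$ on the right of (8) is thus at most $\pi V_g$, and (8) is at most $V_gM/2$. As $\mathrm EM\le p+\lambda$, the claim follows.

Now argue as in S.4 with $\eta=\sqrt{\pi/2}/(2G_1)$, omitting the singleton terms if $G_1=0$. We obtain
$$R^*\le G+1+(p+\lambda)\Bigl\{\frac12\sum_{|\mathcal A_g|\ge2}V_g+\frac{2G_1}\pi\sum_{|\mathcal A_g|=1}\sqrt{V_g}\Bigr\}+\frac{R^*}2 ,$$
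which gives the theorem. ∎
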